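# THE SHARP GAIN FROM A SHORT EXTENSION OF A TRANSPORTATION NETWORK

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study how much the average distance from a population to a transportation network in a convex city in $\mathbb R^n$ can be reduced by new lines of small total length $\varepsilon$. The network is any closed connected set of finite length, not necessarily an optimal one. If part of the population lives off the network, one new segment saves at least $c\,\varepsilon^{2-2^{1-n}}$. For $n\ge3$ this improves the exponent $(n+1)/2$ of Buttazzo and Stepanov and the exponent $2$ of Paolini and Stepanov. The new exponent is the best possible in every dimension: for bounded densities it is attained, along a sequence of $\varepsilon$, by a Baire generic simple closed $C^1$ curve. We also find the sharp exponent for Dirichlet regions with covering numbers $O(\rho^{-m})$, for every integer $1\le m\le n-1$. The proof rests on a sharp theorem on the approximation of their convex hulls by polytopes. An application to Ahlfors regularity of optimal networks is included.

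## 1. Introduction

Let a city occupy a bounded open convex set $\Omega\subset\mathbb R^n$, $n\ge2$, and let finite Borel measures $\varphi^+$ and $\varphi^-$ on $\bar\Omega$ describe its inhabitants and their workplaces. In the model of [4, 5], travel inside a closed set $\Sigma\subset\bar\Omega$, the *Dirichlet region*, is free, so a trip from $x$ to $y$ costs
$$\min\{|x-y|,\ \operatorname{dist}(x,\Sigma)+\operatorname{dist}(y,\Sigma)\}.$$
The quantity $MK(\varphi^+,\varphi^-,\Sigma)$ is the least total cost of a plan whose marginals have difference $\varphi^+-\varphi^-$ outside $\Sigma$. For $\varphi^+=\varphi$ and $\varphi^-=0$ it equals
$$F_\varphi(\Sigma):=\int_{\bar\Omega}\operatorname{dist}(x,\Sigma)\,d\varphi(x).$$
An optimal network is a solution of
$$\min\{MK(\varphi^+,\varphi^-,\Sigma):\ \Sigma\subset\bar\Omega\text{ closed and connected},\ \mathcal H^1(\Sigma)\le\alpha\}.\tag{1}$$

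Suppose that a closed connected $\Sigma$ has already been built and that a further length $\varepsilon$ becomes available. We ask for the size of the *gain*
$$G_\varphi(\Sigma,\varepsilon):=\sup\{F_\varphi(\Sigma)-F_\varphi(\Sigma'):\ \Sigma\subset\Sigma'\subset\bar\Omega,\ \Sigma'\text{ closed and connected},\ \mathcal H^1(\Sigma'\setminus\Sigma)\le\varepsilon\}.$$

Buttazzo and Stepanov [5, Lemma 5.1] showed that if $0\ne\varphi\ll\mathcal L^n$ and $\mathcal L^n(\Sigma)=0$, then one segment gains at least $c\varepsilon^{(n+1)/2}$. Their theorems on loops, endpoints, branching points and Ahlfors regularity all depend on this estimate. It is also the source of their assumption $\varphi^\pm\in L^p$, $p>4/3$, in the plane. For continua of finite length, Paolini and Stepanov [11] obtained the bound $c\varepsilon^2$ in every dimension, and Ahlfors regularity for $p\ge n/(n-1)$ when $n\ge3$. Recently O'Brien [10] proved that minimizers of $F_\varphi$ are finite trees in every dimension when $\varphi(B_r(x))=o(r)$, which holds for the same range of $p$.

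For a circle and a uniform population the gain has order $\varepsilon^{3/2}$ in every dimension. We show that for $n\ge3$ the best exponent valid for all networks is neither $3/2$ nor $2$. It equals $2-2^{1-n}$.

| $n$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| best exponent from [5, 11] | $3/2$ | $2$ | $2$ | $2$ |
| sharp exponent | $3/2$ | $7/4$ | $15/8$ | $31/16$ |

More generally, for Dirichlet regions of integer dimension $m\in\{1,\dots,n-1\}$ in the sense of Definition 2.1, the sharp exponent is $1+\nu$, where
$$\nu=\nu(n,m):=\sum_{i=1}^{n-1}2^{-\lceil i/m\rceil}.\tag{2}$$
Thus $\nu(n,1)=1-2^{1-n}$ and $\nu(n,n-1)=(n-1)/2$. So the exponent of [5] is exact for hypersurfaces and for no smaller $m$.

The lower bound, Theorem 4.1, holds for every measure not concentrated on $\Sigma$. It contains a logarithmic factor when $m$ does not divide $n-1$, and none for networks. The matching examples, in Theorem 5.1, work for all bounded densities. For $m=1$ they are helices wound around helices, with one level of coiling for each dimension beyond the second. Like the lemma of [5], these results concern arbitrary sets $\Sigma$, and the examples are not solutions of (1).

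The main step is a statement of convex geometry. By the theorems of Dudley [6] and of Bronshtein and Ivanov [3], a convex body of unit diameter can be approximated within $\varepsilon$ by a polytope with $O(\varepsilon^{-(n-1)/2})$ facets, or with that many vertices. Theorem 3.1 shows that $O(\varepsilon^{-\nu})$ vertices suffice for the convex hull of an $m$-dimensional set, with the same logarithmic proviso. In particular, the hull of a curve of unit length needs only $O(\varepsilon^{-(1-2^{1-n})})$ vertices, and this order is exact. We know of no earlier version of this result for $m<n-1$.

Finally, Section 6 proves Ahlfors regularity of optimal networks for $p\ge n/(n-1+2^{1-n})$. We do not claim that this last threshold is sharp.

## 2. Preliminaries on Dirichlet regions

A *continuum* is a nonempty compact connected set, and $\operatorname{co}$ denotes the convex hull. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $n$. We fix an integer $1\le m\le n-1$ and write
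$$n-1=qm+l,\qquad q\ge0,\quad 1\le l\le m .$$
Then (2) reads $\nu=m-(m-l/2)2^{-q}$. Set $\lambda(\varepsilon):=1$ if $m$ divides $n-1$, and $\lambda(\varepsilon):=(1+|\log\varepsilon|)^{n-1}$ otherwise.

**Definition 2.1.** *A nonempty compact set $\Sigma\subset\mathbb R^n$ belongs to $\mathcal D_m(A)$ if, for every $\rho\in(0,1]$, it can be covered by at most $A\rho^{-m}$ sets of diameter at most $\rho$.*

We recall some standard facts (see [1] and [7, § 47]).

(i) A continuum of length at most $1$ is a $2$-Lipschitz image of $[0,1]$, and hence belongs to $\mathcal D_1(3)$.

(ii) Every connected set $E$ satisfies $\operatorname{diam}E\le\mathcal H^1(E)$.

(iii) If $E$ is a nonempty proper subset of a continuum, then the closure of each component of $E$ meets the relative boundary of $E$.

The following is contained in [5, Lemmas 4.1 and 4.2]. The measure $\varphi_s$ in it describes the people who use $\Sigma$.

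**Proposition 2.1.** *Let $\varphi^\pm\ll\mathcal L^n$, and let $\Sigma\subset\bar\Omega$ be nonempty, closed and $\mathcal L^n$-negligible. There is a measure $\varphi_s\le\varphi^++\varphi^-$ such that every other such set $\Sigma'$ satisfies*
$$MK(\varphi^+,\varphi^-,\Sigma')-MK(\varphi^+,\varphi^-,\Sigma)\le F_{\varphi_s}(\Sigma')-F_{\varphi_s}(\Sigma).$$
*If $\varphi^+\ne\varphi^-$ and $\Sigma$ solves (1), then $\varphi_s\neq0$.*

For absolutely continuous data, our lower bounds for the gain therefore pass to $MK$ whenever $\varphi_s\ne0$. Exchanging $\Sigma$ and $\Sigma'$ shows that the gain in $MK$ is at most $G_{\varphi^++\varphi^-}(\Sigma,\varepsilon)$, so our upper bounds pass to $MK$ as well. From now on we work with $F_\varphi$.

## 3. Approximation of convex hulls

**Theorem 3.1.** *Let $\Sigma\in\mathcal D_m(A)$ and $0<\varepsilon\le1$. Then there is a set $P\subset\Sigma$ with $\#P\le CA\lambda(\varepsilon)\varepsilon^{-\nu}$ such that*
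$$\operatorname{co}\Sigma\subset\operatorname{co}P+\bar B_\varepsilon(0).\tag{3}$$

The proof needs some notation and three lemmas. Let $h(\xi):=\max_{z\in\Sigma}\xi\cdot z$, and for unit vectors $u$ put
$$\Delta_u(x):=h(u)+\varepsilon-u\cdot x .$$
The open convex set $U:=\{x:\min_u\Delta_u(x)>0\}$ is the $\varepsilon$-neighborhood of $\operatorname{co}\Sigma$. For $x\in U$ define a norm and a cell by
$$\|v\|_x:=\max_{|u|=1}\frac{|u\cdot v|}{\Delta_u(x)},\qquad W(x):=\{y:\|y-x\|_x\le1/3\}.$$
Directly from the definition, for all $y\in W(x)$,
$$\tfrac23\Delta_u(x)\le\Delta_u(y)\le\tfrac43\Delta_u(x),\qquad y\in U,\qquad \|v\|_y\ge\tfrac34\|v\|_x.\tag{4}$$

The cells $W(x)$ are shrunken Macbeath regions [8]. They are a familiar tool in polytope approximation, and in [2] they are counted according to their volume by means of polarity. Here we count them inside small sets and according to all their axes. For this we use the universal barrier of Nesterov and Nemirovskii [9], and we prove the two properties of it that are needed.

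**Lemma 3.1.** *There is a smooth convex function $\Phi$ on $U$ such that*
$$|\nabla\Phi(x)|\le\frac{n+1}{\min_u\Delta_u(x)},\qquad v\cdot\nabla^2\Phi(x)v\ge c\|v\|_x^2 .$$

PROOF: The convex body $U^x:=\{\xi:h(\xi)+\varepsilon|\xi|-\xi\cdot x\le1\}$ has radial function $1/\Delta_u(x)$. Its volume is therefore
$$V(x)=\frac1n\int_{S^{n-1}}\Delta_u(x)^{-n}\,du .$$
Put $\Phi:=\log V$, and let $\langle\cdot\rangle$ denote the mean over $\xi\in U^x$. Differentiating under the integral and using polar coordinates, we get
$$\partial_v\Phi=(n+1)\langle\xi\cdot v\rangle,$$
$$\partial_v^2\Phi=(n+1)(n+2)\langle(\xi\cdot v)^2\rangle-(n+1)^2\langle\xi\cdot v\rangle^2\ge(n+1)\langle(\xi\cdot v)^2\rangle .$$
The first formula gives the gradient bound. The maximum of $|\xi\cdot v|$ over $U^x$ equals $\|v\|_x$; let it be attained at $\xi_0$. On the set $\frac34\xi_0+\frac14U^x\subset U^x$ we have $|\xi\cdot v|\ge\|v\|_x/2$. Hence $\langle(\xi\cdot v)^2\rangle\ge4^{-n-1}\|v\|_x^2$. $\square$

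Let $Z$ be the set of $z\in\Sigma$ such that $u\cdot z=h(u)$ for some unit vector $u$. For $z\in Z$ we have $\min_u\Delta_u(z)=\varepsilon$. Thus the unit ball of $\|\cdot\|_z$ contains $\bar B_\varepsilon(0)$ and lies in a slab of width $2\varepsilon$. By John's ellipsoid theorem there are orthonormal coordinates $v_0,\dots,v_{n-1}$ and numbers $a_i=a_i(z)$ such that
$$\sum_{i=0}^{n-1}\frac{v_i^2}{a_i^2}\le\|v\|_z^2\le n\sum_{i=0}^{n-1}\frac{v_i^2}{a_i^2},\qquad a_i\ge\varepsilon,\qquad a_0\le\sqrt n\,\varepsilon .\tag{5}$$

**Lemma 3.2.** *Let $P\subset Z$ be such that the cells $W(z)$, $z\in P$, are pairwise disjoint. If $\operatorname{diam}S\le\rho$, then*
$$\sum_{z\in P\cap S}\ \prod_{i=1}^{n-1}\frac1{\chi(a_i(z))}\le C,\qquad\text{where}\quad\chi(a):=\min\Big\{\frac a\varepsilon,\ \max\Big\{1,\frac\rho a\Big\}\Big\}.$$

PROOF: The map $H(x):=x+\rho\varepsilon\nabla\Phi(x)$ is the gradient of a strictly convex function on $U$, so it is injective. For $z\in P\cap S$ consider, in the coordinates of (5), the box
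$$R_z:=z+\{v:\ |v_i|\le\min\{a_i,\rho\}/(3n),\ i=0,\dots,n-1\}\subset W(z)\cap B_\rho(z).$$
By (4), (5) and Lemma 3.1, on $R_z$ we have
$$|\nabla\Phi|\le C/\varepsilon,\qquad \nabla^2\Phi\ge c\operatorname{diag}(a_i^{-2}).$$
The first inequality shows that the disjoint sets $H(R_z)$ all lie in one ball of radius $C\rho$. The second gives
$$\mathcal L^n(H(R_z))=\int_{R_z}\det(I+\rho\varepsilon\nabla^2\Phi)\,dx\ge c\prod_{i=0}^{n-1}\min\{a_i,\rho\}\Big(1+\frac{\rho\varepsilon}{a_i^2}\Big).$$
If $a_i\ge\rho$, the $i$-th factor is at least $\rho$, and $\chi(a_i)=1$. If $a_i\le\rho$, it is at least $\rho\max\{a_i/\rho,\varepsilon/a_i\}$. In both cases it is at least $\rho/\chi(a_i)$. Since $\chi(a_0)\le\sqrt n$, summing the volumes proves the lemma. $\square$

The next lemma selects the best scale $\rho$ for cells of a given shape. For $b\in[0,1]^{n-1}$ and $s\in[0,1]$ set
$$\Psi_b(s):=m(1-s)+\sum_{i=1}^{n-1}\min\{b_i,(s-b_i)_+\},\qquad g(b):=\min_{0\le s\le1}\Psi_b(s).$$
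Let $\mathcal B$ be the finite set of permutations of the vector $(2^{-\lceil i/m\rceil})_{i=1}^{n-1}$.

**Lemma 3.3.** *One has $g\le\nu$. If $m$ divides $n-1$, then $g(b)\le\nu-c\operatorname{dist}(b,\mathcal B)$.*

PROOF: Outside finitely many points,
$$\Psi_b'(s)=-m+\#\{i:\ b_i<s<2b_i\}.\tag{6}$$

*Step 1.* We average $\Psi_b$ over the points $2^{-j}$, $0\le j\le q$, with the weights $\tau_0:=2^{-q}$ and $\tau_j:=2^{j-1-q}$ for $j\ge1$. These weights have sum $1$. For $s>0$ let
$$T(s):=\sum_{0\le j\le q,\ 2^{-j}\ge s}\tau_j,\qquad T^*(s):=2^{j-q}\ \text{ for }s\in(2^{-j-1},2^{-j}],\ j\in\mathbb Z .$$
Then $T\le T^*$, with equality exactly on $(2^{-q-1},1]$, and $\int_0^1T=2^{-q}+q2^{-q-1}$. Since $T^*(2s)=T^*(s)/2$, we have $\int_t^{2t}T^*=2^{-q-1}$ for every $t>0$. Therefore (6) gives
$$\begin{aligned}g(b)\le\sum_{j=0}^q\tau_j\Psi_b(2^{-j})&=m-m\int_0^1T+\sum_{i=1}^{n-1}\int_{b_i}^{2b_i}T\\&\le m-m2^{-q}-mq2^{-q-1}+(qm+l)2^{-q-1}=\nu .\end{aligned}\tag{7}$$

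*Step 2.* Let $l=m$, so that $\nu=m(1-2^{-q-1})$, and suppose $g(b)=\nu$. We show that $b\in\mathcal B$. Equality in (7) forces $\Psi_b(2^{-j})=\nu$ for $0\le j\le q$, and $b_i\ge2^{-q-1}$ for all $i$. The latter also gives $\Psi_b(2^{-q-1})=\nu$.

Since $\Psi_b\ge\nu$, its right derivative at $2^{-q-1}$ is nonnegative. By (6), at least $m$ of the $b_i$ equal $2^{-q-1}$. Hence $\Psi_b$ is nondecreasing on $[2^{-q-1},2^{-q}]$, and therefore constant there. It follows that exactly $m$ of the $b_i$ equal $2^{-q-1}$ and that the others are at least $2^{-q}$. Repeating the argument on the successive dyadic intervals up to $[1/2,1]$ gives $b\in\mathcal B$.

*Step 3.* The minimum defining $g$ is attained at one of the points $0$, $1$, $b_i$, $\min\{2b_i,1\}$. So $g$ is continuous and piecewise affine, and the cube splits into finitely many simplices on which $g$ is affine. When $l=m$, Step 2 shows that the nonnegative function $\nu-g$ has finitely many zeros. On each simplex it therefore vanishes at no more than one vertex, and such a vertex belongs to $\mathcal B$. Barycentric coordinates now give $\nu-g(b)\ge c\operatorname{dist}(b,\mathcal B)$. $\square$

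PROOF OF THEOREM 3.1: We may assume that $\varepsilon=2^{-J}$ with an integer $J\ge1$. Let $P\subset Z$ be a maximal set with pairwise disjoint cells. It is finite because $W(z)\supset B_{\varepsilon/3}(z)$.

Given a unit vector $u$, choose $x\in Z$ with $u\cdot x=h(u)$. By maximality, $W(x)$ meets $W(z)$ for some $z\in P$. Then (4) gives $\Delta_u(z)\le2\Delta_u(x)=2\varepsilon$, that is, $u\cdot z\ge h(u)-\varepsilon$. This proves (3).

To count $P$, assign to each $z\in P$ a type $b\in\{0,1/J,\dots,1\}^{n-1}$, where $b_i$ is the largest of these values with $\varepsilon2^{Jb_i}\le a_i(z)$. For $s\in[0,1]$ and $\rho:=\varepsilon2^{Js}$ we have
$$\chi(a_i(z))\le2\cdot2^{J\min\{b_i,(s-b_i)_+\}}.$$
This holds also for $b_i=1$, since then $a_i\ge\rho$ and $\chi(a_i)=1$. The set $\Sigma$ is covered by at most $A2^{Jm(1-s)}$ sets of diameter at most $\rho$. By Lemma 3.2, at most $CA2^{J\Psi_b(s)}$ points of $P$ have type $b$. Choosing the best $s$ for each type, we obtain
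$$\#P\le CA\sum_b2^{Jg(b)}.$$
By Lemma 3.3 the sum is at most $(J+1)^{n-1}2^{J\nu}$. If $m$ divides $n-1$, it is at most
$$2^{J\nu}\sum_{k\in\mathbb Z^{n-1}}2^{-c\operatorname{dist}(k,J\mathcal B)}\le C2^{J\nu}.\qquad\square$$

## 4. Lower bound for the gain

**Theorem 4.1.** *Let $\varphi$ be a finite Borel measure on $\bar\Omega$, and let $\Sigma\subset\bar\Omega$ belong to $\mathcal D_m(A)$. Let $o\in\bar\Omega$ and $\delta:=\operatorname{dist}(o,\Sigma)>0$. For $0<\varepsilon\le\min\{1,\delta/4\}$ there is a segment $I\subset\bar\Omega$ of length $\varepsilon$, with one end on $\Sigma$, such that*
$$F_\varphi(\Sigma)-F_\varphi(\Sigma\cup I)\ge c\,\frac{\varphi(\bar B_{\delta/2}(o))}{A\lambda(\varepsilon)}\,\varepsilon^{1+\nu}.$$
*If $\Sigma$ is a continuum with $\mathcal H^1(\Sigma)\le\alpha$, then for $0<\varepsilon\le\min\{\alpha,\delta/4\}$ there is such a segment with*
$$F_\varphi(\Sigma)-F_\varphi(\Sigma\cup I)\ge c\,\varphi(\bar B_{\delta/2}(o))\,\varepsilon\Big(\frac\varepsilon\alpha\Big)^{1-2^{1-n}}.\tag{8}$$

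When $\varphi$ is not concentrated on $\Sigma$, any $o\in\operatorname{supp}\varphi\setminus\Sigma$ makes the right-hand sides positive.

We first show that a district away from $\Sigma$ can be served, almost without detour, by few stations.

**Lemma 4.1.** *Let $\Sigma\in\mathcal D_m(A)$, $\delta:=\operatorname{dist}(o,\Sigma)>0$ and $0<\varepsilon\le\min\{1,\delta/2\}$. There is $P\subset\Sigma$ with $\#P\le CA\lambda(\varepsilon)\varepsilon^{-\nu}$ such that*
$$\operatorname{dist}(y,P)\le\operatorname{dist}(y,\Sigma)+\varepsilon\qquad\text{for all }y\in\bar B_{\delta/2}(o).$$

PROOF: Take $o$ as the origin. The inversion $z^*:=\delta^2z/|z|^2$ is $1$-Lipschitz on $\{|z|\ge\delta\}$, because $|z_1^*-z_2^*|=\delta^2|z_1-z_2|/(|z_1||z_2|)$. Hence $\Sigma^*\in\mathcal D_m(A)$, and also $\Sigma^*\subset\bar B_\delta(0)$. Let $P^*\subset\Sigma^*$ be given by Theorem 3.1 with accuracy $\eta:=\varepsilon/36$, and let $P\subset\Sigma$ be its preimage.

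Fix $|y|\le\delta/2$ and put $d:=\operatorname{dist}(y,\Sigma)$, so that $|y|\le d\le3\delta/2$. For $z\ne0$,
$$\frac{|z-y|^2-d^2}{|z|^2}=f(z^*),\qquad\text{where}\quad f(x):=1-\frac{2y\cdot x}{\delta^2}-\frac{(d^2-|y|^2)|x|^2}{\delta^4}.$$
The function $f$ is concave, and $|\nabla f|\le6/\delta$ on $\bar B_\delta(0)$. It vanishes at the image of a point of $\Sigma$ nearest to $y$. By (3), $f\le6\eta/\delta$ at some point of $\operatorname{co}P^*$. By concavity the same holds at some $z^*\in P^*$.

Since $|z|\le2|z-y|$, we obtain $|z-y|^2(1-24\eta/\delta)\le d^2$. Now $24\eta/\delta\le1/3$, and $(1-t)^{-1/2}\le1+t$ on $[0,1/3]$. Thus $|z-y|\le d+36\eta=d+\varepsilon$. $\square$

PROOF OF THEOREM 4.1: Apply Lemma 4.1 with accuracy $\varepsilon/3$. For some $z\in P$ the set
$$E:=\{y\in\bar B_{\delta/2}(o):\ |y-z|\le\operatorname{dist}(y,\Sigma)+\varepsilon/3\}$$
satisfies $\varphi(E)\ge\varphi(\bar B_{\delta/2}(o))/\#P$. Put $v:=(o-z)/|o-z|$ and $I:=[z,z+\varepsilon v]$. By convexity $I\subset\bar\Omega$.

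For $x\in I$ and $y\in E$ we have $|x-o|\ge3\delta/4$ and $|y-o|\le\delta/2$. So the angle between $y-x$ and $v$ is acute and has sine at most $2/3$. Its cosine therefore exceeds $2/3$, and
$$|y-z-\varepsilon v|\le|y-z|-2\varepsilon/3\le\operatorname{dist}(y,\Sigma)-\varepsilon/3 .$$
The gain is at least $\varepsilon\varphi(E)/3$, which proves the first assertion. For (8), rescale by $1/\alpha$ and use fact (i) of Section 2. $\square$

## 5. Coiled networks

We now show that the exponents in Theorems 3.1 and 4.1 cannot be lowered. Call a continuum $\Sigma\subset\bar\Omega$ *$(K,\varepsilon)$-saturated* if

(a) $G_\varphi(\Sigma,\varepsilon)\le K\|\varphi\|_\infty\,\varepsilon^{1+\nu}$ for every measure $\varphi$ with bounded density;

(b) every $P\subset\Sigma$ satisfying (3) has at least $\varepsilon^{-\nu}/K$ points.

Let $\mathbb T:=\mathbb R/2\pi\mathbb Z$, and let $\mathcal E_m$ be the set of $C^1$ embeddings $\mathbb T^m\to\Omega$ with trivial normal bundle. It is open in $C^1(\mathbb T^m;\mathbb R^n)$, and it is nonempty because $\mathbb T^m$ embeds in $\mathbb R^{m+1}$. The set $\mathcal E_1$ consists of all regular simple closed $C^1$ curves in $\Omega$. As the $C^1$ norm we use the largest of the uniform norms of a map and of its partial derivatives.

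**Theorem 5.1.** *The following assertions hold.*

(i) *For every nonempty open $\mathcal U\subset\mathcal E_m$ there is $K$ such that, for every sufficiently small $\varepsilon>0$, the image of some smooth $\gamma\in\mathcal U$ is $(K,\varepsilon)$-saturated.*

(ii) *Let $\omega(\varepsilon)\to+\infty$, however slowly, as $\varepsilon\to0^+$. There is a dense $G_\delta$ set of $\gamma\in\mathcal E_m$ whose image is $(\omega(\varepsilon_k),\varepsilon_k)$-saturated for some sequence $\varepsilon_k\to0^+$.*

If $\mathcal U$ is bounded, all the images in (i) lie in one class $\mathcal D_m(A)$, and for $m=1$ their lengths are bounded. So Theorems 3.1 and 4.1 are exact up to constants when $m$ divides $n-1$, and up to the factor $\lambda(\varepsilon)$ otherwise.

For $z\in\Sigma$ consider the sets
$$N(z):=\{y\in\Omega:\ |y-z|\le\operatorname{dist}(y,\Sigma)+\varepsilon\},\qquad N'(z):=\{\xi\in B_1(0):\ \xi\cdot z\ge h(\xi)-\varepsilon\},$$
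and put
$$\kappa(\Sigma,\varepsilon):=\sup_{z\in\Sigma}\big(\mathcal L^n(N(z))+\mathcal L^n(N'(z))\big).$$
This quantity is nondecreasing in $\varepsilon$.

**Lemma 5.1.** *A continuum $\Sigma\subset\bar\Omega$ with $\kappa(\Sigma,\varepsilon)\le K\varepsilon^\nu$ is $(CK,\varepsilon)$-saturated.*

PROOF: Let $\Sigma'$ be admissible in the definition of the gain. By facts (ii) and (iii), each component $E_j$ of $\Sigma'\setminus\Sigma$ has length $\varepsilon_j>0$ and lies in $\bar B_{\varepsilon_j}(z_j)$ for some $z_j\in\Sigma$. The components are disjoint Borel sets, so there are at most countably many and $\sum_j\varepsilon_j\le\varepsilon$.

The component $E_j$ reduces the distance from $y\in\Omega$ to the network by at most $\varepsilon_j$, and does not reduce it unless $y\in N(z_j)$. Hence
$$F_\varphi(\Sigma)-F_\varphi(\Sigma')\le\sum_j\varepsilon_j\,\varphi(N(z_j))\le\varepsilon\|\varphi\|_\infty\,\kappa(\Sigma,\varepsilon),$$
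which gives (a). If $P$ satisfies (3), the sets $N'(z)$, $z\in P$, cover $B_1(0)$. This gives (b). $\square$

**Lemma 5.2.** *Let $\gamma_0\in\mathcal E_m$ be smooth and $0<\sigma<1$. There is $K=K(\gamma_0,\sigma,\Omega)$ with the following property. For every sufficiently small $\varepsilon$ there is a smooth map $\gamma$ with $\|\gamma-\gamma_0\|_{C^1}\le\sigma$ such that*
$$\kappa(\tilde\gamma(\mathbb T^m),\varepsilon)\le K\varepsilon^\nu$$
*for every continuous $\tilde\gamma:\mathbb T^m\to\bar\Omega$ with $\|\tilde\gamma-\gamma\|_\infty\le\varepsilon$.*

PROOF: In this proof constants may depend on $\gamma_0$, $\sigma$ and $\Omega$, but not on $\varepsilon$. Increasing $\varepsilon$ by a bounded factor, we may assume that $\varepsilon=Q^{-2^{q+1}}$ for a large integer $Q$. The numbers
$$M_j:=\varepsilon^{-(1-2^{-j})},\qquad j=0,\dots,q+1,$$
are then integers, and
$$M_0=1,\qquad M_1=\varepsilon^{-1/2},\qquad M_j\text{ divides }M_{j+1},\qquad M_j/M_{j+1}^2=\varepsilon.\tag{9}$$
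Write each $i\in\{1,\dots,n-1\}$ as $i=j(i)m+r(i)$ with $1\le r(i)\le m$, and put $\mu_i:=M_{j(i)}$.

*Step 1. The construction.* Let $\theta\in\mathbb T^{n-1}$ and $\theta':=(\theta_1,\dots,\theta_m)$. Choose a smooth orthonormal frame $e_m(\theta'),\dots,e_{n-1}(\theta')$ of the normal bundle of $\gamma_0$. Set $u_m:=e_m$, and for $m<i\le n-1$ set
$$u_i:=u_{i-1}\cos\theta_i+e_i\sin\theta_i,\qquad v_i:=-u_{i-1}\sin\theta_i+e_i\cos\theta_i .$$
By induction, $v_{m+1},\dots,v_i,u_i$ is an orthonormal basis of the span of $e_m,\dots,e_i$. Define
$$X(\theta):=\gamma_0(\theta')+\sigma\sum_{i=m+1}^{n-1}\frac{u_i(\theta)}{3^i\mu_i},\qquad \theta_i(t):=\mu_i\,t_{r(i)},\qquad\gamma(t):=X(\theta(t)),\quad t\in\mathbb T^m .$$

Let $Y_i:=\mu_i\,\partial_iX$. For $m<i\le k$ we have $\partial_iu_k=v_i\cos\theta_{i+1}\cdots\cos\theta_k$. Since $\mu_i$ is nondecreasing in $i$, it follows that
$$\begin{aligned}Y_i&=\partial_i\gamma_0+O(\varepsilon^{1/2})&&\text{for }i\le m,\\ Y_i&=\beta_iv_i,\quad\tfrac12\sigma3^{-i}\le\beta_i\le\tfrac32\sigma3^{-i}&&\text{for }i>m.\end{aligned}\tag{10}$$
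We have $\gamma-\gamma_0=O(\varepsilon^{1/2})$ and $\partial_r\gamma=\sum_{r(i)=r}Y_i$. Hence $\|\gamma-\gamma_0\|_{C^1}\le\sigma$ for small $\varepsilon$. The $v_i$ are orthonormal and normal to $\gamma_0$, so for small $\varepsilon$ (10) also gives
$$|Y_1\wedge\dots\wedge Y_{n-1}|\ge c .\tag{11}$$
Finally, for $i>m$ the variable $\theta_i$ occurs only in the terms of $X$ with index at least $i$. Therefore
$$|\partial_i\partial_kX|\le C/\max\{\mu_i,\mu_k\}\qquad\text{for all }i,k.\tag{12}$$

*Step 2. Each point is almost the midpoint of $n-1$ independent chords.* Fix $t$ and $i$, and let
$$\eta_i:=2\pi/M_{j(i)+1},\qquad S_i:=\{k\le i:\ r(k)=r(i)\}.$$
Let $t_i^\pm$ be obtained from $t$ by adding $\pm\eta_i$ to the coordinate $t_{r(i)}$. For $k\in S_i$ this changes $\theta_k$ by $\pm\eta_i\mu_k$. All the other angles are unchanged modulo $2\pi$, by the divisibility in (9).

By (12), the second derivative of $X$ in the direction $\sum_{k\in S_i}\mu_k\partial_k$ is $O(\mu_i)$. By (9), $\mu_i\eta_i^2=4\pi^2\varepsilon$. Taylor's formula thus gives
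$$\gamma(t_i^\pm)-\gamma(t)=\pm\eta_iV_i+O(\varepsilon),\qquad V_i:=\sum_{k\in S_i}Y_k(\theta(t)).\tag{13}$$
The $V_i$ are bounded, and they are obtained from the $Y_i$ by a triangular matrix with unit diagonal. So (11) holds for them too.

*Step 3. The volume estimate.* Formula (13) remains true with $\tilde\gamma$ in place of $\gamma$. Let $\Sigma:=\tilde\gamma(\mathbb T^m)$, $z:=\tilde\gamma(t)$ and $z_i^\pm:=\tilde\gamma(t_i^\pm)$. Since $\eta_i\le2\pi\varepsilon^{1/2}$, we have $|z_i^\pm-z|^2\le C\varepsilon$.

If $y\in N(z)$, then $|y-z_i^\pm|\ge|y-z|-\varepsilon$, and hence
$$2(y-z)\cdot(z_i^\pm-z)\le|z_i^\pm-z|^2+2\varepsilon|y-z|\le C\varepsilon .$$
If $\xi\in N'(z)$, then $\xi\cdot(z_i^\pm-z)\le\varepsilon$. Using both signs in (13), we see that $N(z)-z$ and $N'(z)$ are contained in
$$\{x:\ |x|\le C,\quad|x\cdot V_i|\le C\varepsilon/\eta_i\ \text{ for }i=1,\dots,n-1\}.$$
By (11) for the $V_i$, this set has volume at most
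$$C\prod_{i=1}^{n-1}\varepsilon M_{j(i)+1}=C\prod_{i=1}^{n-1}\varepsilon^{2^{-\lceil i/m\rceil}}=C\varepsilon^\nu.\qquad\square$$

PROOF OF THEOREM 5.1: Choose a smooth $\gamma_0\in\mathcal U$ and a small $\sigma$ such that the closed $C^1$ ball of radius $\sigma$ about $\gamma_0$ lies in $\mathcal U$. Lemmas 5.1 and 5.2 give (i).

For (ii), let $\mathcal O_k$ be the interior of the set of those $\gamma\in\mathcal E_m$ whose image is $(\omega(\varepsilon),\varepsilon)$-saturated for some $\varepsilon<1/k$. In the argument just given, take $\varepsilon<1/k$ so small that $\omega(\varepsilon)$ exceeds the saturation constant. Lemma 5.2 applies to a whole neighborhood of $\gamma$, so $\gamma\in\mathcal O_k\cap\mathcal U$. Thus every $\mathcal O_k$ is open and dense, and Baire's theorem concludes the proof. $\square$

Taking $\omega(\varepsilon)=|\log\varepsilon|$ and using Theorem 4.1, we obtain the following.

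**Corollary 5.1.** *For every $\gamma$ in a dense $G_\delta$ subset of $\mathcal E_m$ and every nonzero $\varphi$ with bounded density,*
$$\limsup_{\varepsilon\to0^+}\frac{\log G_\varphi(\gamma(\mathbb T^m),\varepsilon)}{\log\varepsilon}=1+\nu(n,m).$$
*For curves this number is $2-2^{1-n}$.*

**Example 5.1.** Let $n=3$, $m=1$, and let $\gamma_0$ be a circle with its usual normal frame. Then $\gamma$ is a helix around it with $\varepsilon^{-1/2}$ turns and radius of order $\varepsilon^{1/2}$. A new segment of length $\varepsilon$ attracts passengers only from a slab of thickness $O(\varepsilon^{1/2})$ across the circle. Because of the coiling they are also confined to a transversal slab of thickness $O(\varepsilon^{1/4})$. Each of them saves at most $\varepsilon$, which gives the exponent $1+\frac12+\frac14=\frac74$.

**Example 5.2.** The loop is not essential. Let $\gamma_0$ be a circle of radius $R$ through a point $x_0$, let $\|\gamma-\gamma_0\|_\infty<R/4$, and let $\varphi$ have bounded density and be supported in $B_{R/4}(x_0)$. Remove from the image of $\gamma$ an open subarc lying outside $B_R(x_0)$. This does not change the distance function on the support of $\varphi$. The proof of Lemma 5.1 therefore gives the same bound on $G_\varphi$ for the remaining simple arc.

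## 6. Regularity

We conclude with an application to optimal networks. In this section $m=1$, $\nu=1-2^{1-n}$, and
$$p_n:=\frac n{n-\nu}=\frac n{n-1+2^{1-n}}.$$
One has $p_2=p_3=4/3$, and $p_n<4/3$ for $n\ge4$. The next proposition therefore extends [5, Proposition 10.1] to every dimension under its original assumption $p>4/3$, whereas [11] requires $p\ge3/2$ in $\mathbb R^3$. For $F_\varphi$ it also allows the price of construction to depend on the location.

**Proposition 6.1.** *Let $p\ge p_n$, let $\varphi\neq0$ have density in $L^p(\Omega)$, and let $w:\bar\Omega\to[1,\Lambda]$ be a Borel function. If $\Sigma$ minimizes $F_\varphi$ among the continua in $\bar\Omega$ with $\int_\Sigma w\,d\mathcal H^1\le\alpha$, then $\Sigma$ is Ahlfors regular. The same holds for every solution of (1) when $\varphi^\pm\in L^p(\Omega)$ and $\varphi^+\ne\varphi^-$.*

PROOF: By Proposition 2.1, the second assertion follows from the first with $\varphi=\varphi_s$ and $w=1$. For the first we follow the scheme of [11], with (8) in place of the quadratic bound. Constants may now depend on the data and on $\Sigma$, but not on $x$ or $r$.

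Fix $x\in\Sigma$ and put $D(r):=\mathcal H^1(\Sigma\cap B_r(x))/r$. Connectedness gives $D(r)\ge1$ for $r<\operatorname{diam}\Sigma/2$. It remains to bound $D$ from above.

*Step 1.* By the coarea inequality there is $s\in(r,2r)$ such that $k:=\#(\Sigma\cap\partial B_s(x))\le2D(2r)$. Among any $j\ge2$ points of $\bar B_s(x)$, two are within distance $Csj^{-1/n}$. Join such a pair, discard one of its points, and repeat. This connects $x$ and the points of $\Sigma\cap\partial B_s(x)$ by a continuum $S\subset\bar\Omega\cap\bar B_s(x)$ of length at most $Cs(k+1)^{1-1/n}$.

Let $S'$ be the union of the $n$ segments of length $4\sqrt n\,s$ centered at $x$ and parallel to the axes. If $t:=|y-x|\ge2ns$, one of their ends $e$ satisfies
$$|y-e|^2\le t^2-4st+4ns^2\le(t-s)^2 .$$
So $y$ is at least as close to $S'$ as to $B_s(x)$. Replace $S'$ by its projection onto $\bar\Omega$. This increases neither its length nor its distance from any point of $\bar\Omega$.

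By fact (iii), $\Sigma_1:=(\Sigma\setminus B_s(x))\cup S\cup S'$ is a continuum. Since $n(1-1/p)\ge\nu$, Hölder's inequality gives, for $r\le1$,
$$F_\varphi(\Sigma_1)\le F_\varphi(\Sigma)+s\,\varphi(B_{2ns}(x))\le F_\varphi(\Sigma)+C_1r^{1+\nu}.\tag{14}$$
Moreover,
$$\int_{\Sigma_1}w\,d\mathcal H^1\le\alpha-rD(r)+C_2\,r\,(1+D(2r))^{1-1/n}.\tag{15}$$

*Step 2.* Fix $o\in\operatorname{supp}\varphi\setminus\Sigma$. For small $r$ we have $\operatorname{dist}(o,\Sigma_1)\ge\operatorname{dist}(o,\Sigma)/2$. By (8) there are then $c_1,\varepsilon_1>0$ such that, if $\mathcal H^1(\Sigma_1)\le\alpha$ and $\varepsilon\le\varepsilon_1$, some segment of length $\varepsilon$ attached to $\Sigma_1$ gains at least $c_1\varepsilon^{1+\nu}$.

Choose $K$ with $c_1K^{1+\nu}>C_1$, and then a sufficiently small $r_0\le\varepsilon_1/K$. Let $r\le r_0$. If the right-hand side of (15) were at most $\alpha-\Lambda Kr$, we could attach to $\Sigma_1$ such a segment of length $Kr$. By (14), this would contradict the minimality of $\Sigma$. Hence
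$$D(r)\le\Lambda K+C_2(1+D(2r))^{1-1/n}\le C_3+\tfrac12D(2r)\qquad\text{for }r\le r_0 .$$
Since $D(r)\le\alpha/r_0$ for $r\ge r_0$, iteration gives $D(r)\le2C_3+\alpha/r_0$ for all $r>0$. $\square$

## References

[1] L. Ambrosio and P. Tilli. *Topics on Analysis in Metric Spaces.* Oxford University Press, Oxford, 2004.

[2] R. Arya, S. Arya, G. D. da Fonseca, and D. M. Mount. Optimal bound on the combinatorial complexity of approximating polytopes. *ACM Trans. Algorithms*, 18(4), 2022.

[3] E. M. Bronshtein and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.*, 16:852–853, 1975.

[4] G. Buttazzo, E. Oudet, and E. Stepanov. Optimal transportation problems with free Dirichlet regions. *Progr. Nonlinear Differential Equations Appl.*, 51:41–65, 2002.

[5] G. Buttazzo and E. Stepanov. Optimal transportation networks as free Dirichlet regions for the Monge-Kantorovich problem. *Ann. Sc. Norm. Super. Pisa Cl. Sci. (5)*, 2:631–678, 2003. Statements are numbered as in the preprint of January 26, 2003.

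[6] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 10:227–236, 1974.

[7] K. Kuratowski. *Topology*, volume II. Academic Press, New York, 1968.

[8] A. M. Macbeath. A theorem on non-homogeneous lattices. *Ann. of Math. (2)*, 56:269–293, 1952.

[9] Yu. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming.* SIAM, Philadelphia, 1994.

[10] L. D. O'Brien. On the structure of optimal free Dirichlet regions in mass transportation problems. Preprint, arXiv:2606.30826, 2026.

[11] E. Paolini and E. Stepanov. Qualitative properties of maximum distance minimizers and average distance minimizers in $\mathbb R^n$. *J. Math. Sci. (N.Y.)*, 122:3290–3309, 2004.
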